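# Trading Training for Tree Search: Near-Tight Bounds for Every Realizable Class of Partial Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned partial policy speeds up tree search by removing actions from consideration. We ask how much search a given amount of training can replace. We assume a known class of partial policies that contains, for each depth, a member that never prunes the optimal action. Our first contribution is an explicit combinatorial quantity $N(m)$ that determines the worst-case tradeoff for every such class, on arbitrary sequences of root states in MDPs with boundedly many outcomes per action. With $N(m)$ node expansions per decision, times an overhead factor, a pruning algorithm misses the optimal root action at most $|A|Dm$ times with high probability. Here $A$ is the action set and $D$ is the search depth. With $N(m)/6$ expansions, every algorithm misses it $\Omega(m)$ times in expectation, unless the class needs no search at all. For fixed branching, the overhead is polynomial in $D$, except for complete policies in deterministic MDPs, where it is subexponential. The case $m=0$ gives a near-optimal planner that learns only from its own pruned search. Second, for i.i.d. root states in deterministic MDPs, we identify the best branching factor that training can achieve. These results count expansions and not computation. Third, we show that linear rankers with bounded integer features can be learned without an expert if Q-costs are an unknown increasing function of score deficits. For deterministic MDPs this takes polynomial time.

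**Keywords:** speedup learning, partial policy, tree search, list learning, star number, mistake bounds

## 1. Introduction

An agent with a model of its environment can spend effort at two times. It can study solved problems in advance, or it can search when a decision is due. Pinto and Fern (2017) formalized this choice using *partial policies*, which map each state to a subset of its actions. They train partial policies on trees built by expensive unpruned search, and they bound the regret of pruned search by the supervised loss.

Those bounds evaluate a given amount of pruning. They do not say how much pruning a class of partial policies makes possible, or how much training it takes. The same paper raises two further questions. One is whether a planner can be trained on its own pruned search, which has no values for the actions it removed. The other is what can be guaranteed with other kinds of control knowledge.

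This paper answers worst-case versions of these questions for *realizable* classes, which contain a partial policy with zero pruning error at each depth. We assume an explicit model with at most $c$ outcomes per action and measure search by node expansions. For each class we define an integer $\kappa_m(n)$. Informally, it is the number of actions per node that must be kept on a search frontier of $n$ nodes after $m$ instructive training problems. The cost of search is then given by the recursion

$$N_0=1,\qquad N_{t+1}=c\,\kappa_m(N_t)\,N_t,\qquad N(m)=N_{D-1}. \tag{1}$$

Our main result is that (1) is both achievable and necessary on arbitrary root sequences (Theorems 3 and 4). The two bounds differ by a factor $O(|A|D)$ in the amount of training. For fixed $|A|$ and $c$, they differ by a factor polynomial in $D$ in the amount of search, provided that $c\ge2$ or that some member of the class keeps two actions somewhere. Otherwise the factor is $2^{O(\sqrt{D\log D})}$. The lower bound allows any form of learned knowledge and any search procedure, while the upper bound only prunes. When $m=0$ the algorithm needs no expert.

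The branching factor in (1) depends on the size of the frontier because a large frontier is itself a training set. Solving a small random part of it shows how to prune the rest. The difficulty is that solving this part is a search problem of the same depth. We arrange the resulting recursion so that, in the polynomial case above, all auxiliary searches together increase the cost bound by only a constant factor.

Two further results concern the particular setting of Pinto and Fern. Theorem 6 determines the limiting branching factor for i.i.d. roots in deterministic MDPs. Theorem 7 concerns linear rankers with bounded integer features. If the ranker's score deficits order the Q-costs correctly, then self-training removes the exponential cost of action branching.

## 2. Problem Setup

We consider a finite MDP $(S,A,P,R)$ with rewards in $[0,1]$ and $K=|A|\ge2$ actions. Every state-action pair has at most $c$ successors, so $c=1$ is the deterministic case. We write $b=Kc$.

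### 2.1 Online Tree Search

Let $T(s)$ be the depth $D$ expectimax tree with root $s$. Its values are given by $V_D^*=0$ and

$$Q_d^*(s,a)=R(s,a)+\sum_{s'}P(s'|s,a)V_{d+1}^*(s'),\qquad V_d^*(s)=\max_aQ_d^*(s,a).$$

Let $\pi_d^*(s)$ be the first maximizing action in a fixed order on $A$. The *Q-cost* of an action is $V_d^*(s)-Q_d^*(s,a)$, and at the root we call it the *regret*.

*Expanding* a state reveals the rewards, successors and transition probabilities of all its actions. A planner may expand only states that it has been shown. It may be randomized, and its computation and memory are unrestricted unless stated otherwise.

### 2.2 Classes of Partial Policies

Each state has an observable description $x(s)$ in a set $X$, such as a feature vector. A partial policy $\psi$ maps $X$ to nonempty subsets of $A$. It is *complete* if all these subsets are singletons. The planner knows a nonempty class $\Psi$ of partial policies, which may be infinite.

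We assume **realizability** throughout: for each $d<D$ there is a $\psi_d\in\Psi$ such that $\pi_d^*(s)\in\psi_d(x(s))$ for every state $s$ at depth $d$ below a possible root. We assume no gap between action values. States with the same description may have different optimal actions.

An *example* is a pair $(x,a)$. For $H\subseteq\Psi$ and a finite set of examples $Z$, let

$$H[Z]=\{\psi\in H: a\in\psi(x)\text{ for all }(x,a)\in Z\}.$$

We write $Z_d(s)$ for the set of examples $(x(v),\pi_d^*(v))$ over the depth $d$ nodes $v$ of $T(s)$.

### 2.3 Learning Problem

The planner faces $M$ root states in turn. Each may depend on earlier decisions, as happens in receding-horizon control. At root $s$ the planner searches within its budget and returns an action. It *errs* if this action is not $\pi_0^*(s)$. After an error it receives the whole tree $T(s)$ as training data.

The number of errors is therefore also the number of expert trees consumed. We seek the tradeoff between this number and the budget per decision. Our lower bound holds even if the planner receives the tree after every round.

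## 3. Learning to Prune at the Optimal Rate

A **$(k,n)$-star** consists of descriptions $x_1,\dots,x_n$, not necessarily distinct, action sets $A_1,\dots,A_n$ of size $k$, and center actions $z_i\in A_i$. Its *members* are the example sets

$$\{(x_j,z_j):j\ne i\}\cup\{(x_i,a)\},\qquad 1\le i\le n,\quad a\in A_i .$$

A star models a frontier on which any one node might be an exception to the pattern shown by the others.

We next count how many times in succession a class can present such a frontier. Say that $\dim_{k,n}(H)\ge0$ if $H$ is nonempty. Say that $\dim_{k,n}(H)\ge j+1$ if there is a $(k,n)$-star all of whose members $Z$ satisfy $\dim_{k,n}(H[Z])\ge j$. The dimension is the supremum of these $j$, and it is $-1$ for the empty class. By induction on $j$, it is nondecreasing in $H$ and nonincreasing in $k$ and $n$. For an integer $m\ge0$, define

$$\kappa_m(n)=\max\{k\le K:\dim_{k,n}(\Psi)>m\}. \tag{2}$$

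Suppose that $|\psi(x)|\ge k$ for some $\psi\in\Psi$ and some $x$. Repeating $x$ gives $(k,n)$-stars whose members are all consistent with $\psi$, so $\dim_{k,n}(\Psi)=\infty$. Thus $\kappa_m(n)\ge1$ always, and $\kappa_m(n)\ge2$ unless every member of $\Psi$ is complete.

Fix $m$, and define $N_t$ and $N(m)$ by (1). For negative integers $t$, put $N_t=b^t$. Then

$$N_t\le N_{t+1}\le bN_t\quad\text{for every integer }t. \tag{3}$$

We need two lemmas. Call a family $\mathcal F$ of finite example sets **$(k,n)$-free** if it is closed under taking subsets and no $(k,n)$-star has all of its members in $\mathcal F$. The first lemma extracts such a family from past training.

**Lemma 1** *If $0\le\dim_{k,n}(H)<\infty$, then $\mathcal F=\{Z:\dim_{k,n}(H[Z])=\dim_{k,n}(H)\}$ is $(k,n)$-free.*

**Proof** If $Z'\subseteq Z$, then $H[Z]\subseteq H[Z']\subseteq H$, so monotonicity gives closure under subsets. A star with all members in $\mathcal F$ would give $\dim_{k,n}(H)\ge\dim_{k,n}(H)+1$. ■

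The second lemma shows that a free family lets a sample prune a frontier. Given $\mathcal F$ and $Z$, define the action set

$$\hat\psi_Z(x)=\{a:Z\cup\{(x,a)\}\in\mathcal F\}. \tag{4}$$

**Lemma 2** *Let $\mathcal F$ be $(k+1,n)$-free, and let $B$ be a nonempty list of examples whose underlying set is in $\mathcal F$. Let $Z$ consist of $\ell q$ independent uniform draws from $B$. With probability at least $1-2^{-\ell}$, at most $2n|B|/q$ entries $(x,a)$ of $B$ have $|\hat\psi_Z(x)|>k$.*

**Proof** Draw $q+1$ examples $(x_i,z_i)$, and let $Z_{-i}$ be the set of draws other than the $i$th. Call $i$ loose if $|\hat\psi_{Z_{-i}}(x_i)|>k$. Closure under subsets gives $z_i\in\hat\psi_{Z_{-i}}(x_i)$.

Suppose that $n$ indices are loose. For each, choose $k+1$ actions of $\hat\psi_{Z_{-i}}(x_i)$ including $z_i$. This gives a $(k+1,n)$-star whose members are subsets of sets in $\mathcal F$, a contradiction. By symmetry, the last index is therefore loose with probability at most $n/q$.

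This probability is the expected fraction of $B$ left with more than $k$ actions after $q$ draws. By Markov's inequality, the fraction is at most $2n/q$ with probability at least $1/2$. Now split the $\ell q$ draws into $\ell$ independent groups. Adding examples can only shrink the sets (4), so it is enough for one group to succeed. ■

### 3.1 FSP: Frontier-Sampled Pruning

FSP keeps a subclass $H_d$ for each depth, initially $\Psi$. After an error at root $s$, it replaces each $H_d$ by $H_d[Z_d(s)]$. Realizability ensures that $\psi_d\in H_d$ at all times.

For $1\le k<K$, let $n_k$ be the least $n$ with $\dim_{k+1,n}(\Psi)\le m$, if there is one. Let $\mathcal F_{d,k}$ be the $(k+1,n_k)$-free family that Lemma 1 gives for $H_d$. By (2), if $\kappa_m(N_t)=k<K$, then $n_k$ exists and $n_k\le N_t$.

The search has two positive integer parameters, $r$ and $\ell$. It processes a list $B$ of depth $d$ nodes at once. An index $t$ records how large the list may be.

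---

**Algorithm 1** FSP search. The decision at root $s$ is the action returned by SOLVE$(0,0,(s))$. An abort ends the entire search with an arbitrary action.

**BACKUP**$(d,t',B,L)$, where $L$ assigns an action set to each node of $B$:

1. Expand the nodes of $B$ that are not yet expanded. Let $B'$ list their successors under the actions in $L$.
2. Obtain values for $B'$ from SOLVE$(d+1,t',B')$.
3. For each $v\in B$, compute the values of the actions in $L(v)$. Return the first best action and its value.

**SOLVE**$(d,t,B)$:

1. If $d=D$ or $B$ is empty, return zero values.
2. If $t<0$ or $\kappa_m(N_t)=K$, return BACKUP$(d,t+1,B,\text{all actions})$.
3. Put $k=\kappa_m(N_t)$ and $q=2\ell b^rN_t$. Draw a list $B_1$ of $\ell q$ nodes independently and uniformly from $B$.
4. Label $B_1$ using BACKUP$(d,t+1-r,B_1,\text{all actions})$. Let $Z$ be the resulting examples.
5. For $v\in B$, put $L(v)=\hat\psi_Z(x(v))$, using $\mathcal F_{d,k}$ in (4). Let $B_2$ list the nodes with $|L(v)|>k$. Abort if $|B_2|>q$ or if some $L(v)$ is empty.
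6. Label $B_2$ using BACKUP$(d,t+1-r,B_2,\text{all actions})$. For $v\in B_2$, replace $L(v)$ by the single returned action.
7. Return BACKUP$(d,t+1,B,L)$.

---

When $m=0$, membership in $\mathcal F_{d,k}$ just means that some member of $H_d$ has zero pruning error on the examples. FSP is then a reduction to zero-one set learning, on i.i.d. samples from its own frontiers.

**Theorem 3** *Assume realizability. Let $m\ge0$, $\delta\in(0,1)$ and $\ell=\lceil\log_2(3^DM/\delta)\rceil$. With probability at least $1-\delta$, FSP makes at most $(K-1)Dm$ errors in $M$ rounds. For a suitable $r$, it never uses more than $\Gamma N(m)$ expansions in a round, where:*

*(a) $\Gamma=11\,\ell^2(4D)^{2\log_2b}$ if $c\,\kappa_m(n)\ge2$ for all $n$. This holds whenever $c\ge2$ or some member of $\Psi$ is not complete.*

*(b) $\Gamma=\ell^2\,2^{O(\sqrt{D\log 2D})}$ in every case, with the implied constant depending only on $b$.*

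**Proof** Put $W=2\ell^2b^{2r}$.

*List sizes.* We claim that every call to SOLVE has $|B|\le WN_t$. This is true of the first call. Steps 2 and 7 multiply the list size by at most $N_{t+1}/N_t$. Steps 4 and 6 pass on at most

$$b\ell q=2\ell^2b^{r+1}N_t=Wb^{1-r}N_t\le WN_{t+1-r}$$

nodes, by (3). The claim holds whether or not the computed labels are correct.

*Cost.* Call steps 4 and 6 *side steps*. A call at depth $d$ reached through $j$ side steps has $t=d-rj$, and there are at most $\binom dj2^j$ such calls. Apart from its recursive calls, a call expands only nodes in its own list.

In case (a), take $r=\lceil\log_2 2D\rceil$. We have $N_{t+1}\ge2N_t$ for all $t$, so the number of expansions is at most

$$W\sum_{d<D}\sum_j\binom dj2^jN_{d-rj}\;\le\; W\sum_{d<D}N_d\,(1+2^{1-r})^d\;\le\;2eW\,N_{D-1}.$$

Since $b^r\le(4D)^{\log_2b}$ and $4e<11$, this proves (a).

In general, side steps are taken only when $t\ge0$. Every call therefore has $t\ge1-r$, which gives $j\le\lceil D/r\rceil$. The number of expansions is then at most $2WD(2D)^{\lceil D/r\rceil}N_{D-1}$. Taking $r=\lceil\sqrt{D\log_22D}\,\rceil$ proves (b).

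*Correctness.* Call a round with root $s$ *familiar* if $Z_d(s)\in\mathcal F_{d,k}$ for all $d$ and all $k$ for which $n_k$ exists. In a familiar round, every call that finishes returns $V_d^*$ and $\pi_d^*$ on its list. We show this by backward induction on $d$.

By the induction hypothesis, BACKUP computes exact Q-values for the actions it is given. Steps 2, 4 and 6 are therefore correct, and $Z\subseteq Z_d(s)$. For every $v\in B$,

$$Z\cup\{(x(v),\pi_d^*(v))\}\subseteq Z_d(s)\in\mathcal F_{d,k}.$$

Hence $\pi_d^*(v)\in L(v)$, and step 7 is correct as well. In particular, no $L(v)$ is empty.

Now condition on the history before a call, and apply Lemma 2 to its list with the true labels. Except with probability $2^{-\ell}$, the number of nodes left with more than $k$ actions is at most

$$2n_k|B|/q\le2WN_t^2/q=q.$$

There are at most $3^D$ calls of depth less than $D$ in a round. So with probability at least $1-\delta$, no familiar round ends in an abort or an error.

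*Errors.* Consider the sum of $\dim_{k+1,n_k}(H_d)$ over all $d$ and all $k$ for which $n_k$ exists. It starts at no more than $(K-1)Dm$. Its terms never increase, and they stay nonnegative because $\psi_d\in H_d$. By the definition of $\mathcal F_{d,k}$, training on an unfamiliar round lowers at least one term. Thus at most $(K-1)Dm$ errors occur in unfamiliar rounds. ■

If $\kappa_m(1)=1$, no search is needed. In that case $\mathcal F_{0,1}$ is $(2,1)$-free, so it allows at most one action for each root description. Returning that action gives at most $m$ errors, by the last paragraph of the proof.

### 3.2 A Lower Bound for All Planners

Outside that trivial case, the recursion (1) cannot be beaten. The following result places no restriction on what the planner learns or how it uses it.

**Theorem 4** *Suppose that $\kappa_m(1)\ge2$. For every planner that uses at most $N(m)/6$ expansions per round, there are a realizable MDP with at most $c$ outcomes per action and a sequence of $m+1$ roots on which the expected number of errors is at least $(m+1)/3$. This holds even if each tree is revealed after its round. For $c=1$, it holds even if only errors with regret at least $1/4$ are counted.*

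**Proof** Put $k_d=\kappa_m(N_d)$ and $\eta=c^{-(D-1)}/(4D)$. We draw a random MDP with one disjoint component for each round $j=0,\dots,m$. Before drawing component $j$, we hold classes $G_d$ with $\dim_{k_d,N_d}(G_d)\ge m+1-j$. By (2), we can start with $G_d=\Psi$.

*The component.* For each $d<D$, choose a $(k_d,N_d)$-star all of whose members $Z$ satisfy $\dim_{k_d,N_d}(G_d[Z])\ge m-j$. Create one depth $d$ state for each position $i$ of this star, with description $x_i$. At this state the center action $z_i$ earns $\eta$, and all other actions earn zero.

For $d<D-1$, each action in $A_i$ leads uniformly to $c$ states of its own at the next depth. This uses exactly $ck_dN_d=N_{d+1}$ states. Actions outside $A_i$ have the same transitions as $z_i$. At depth $D-1$, all actions lead to a sink.

Finally, choose uniformly one of the $N(m)$ states at depth $D-1$ and one action in its set $A_i$. Add a bonus of $1/2$ to the reward of this pair. There is a unique path from the root to the bonus that uses only actions in the sets $A_i$.

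*Realizability.* An action outside $A_i$ is always strictly worse than $z_i$. A depth $d$ state off the path has value $(D-d)\eta$, and its center action is uniquely optimal. At a state on the path, the path action has value at least $c^{-(D-1)}/2=2D\eta$. The other actions of $A_i$ cannot reach the bonus and have value at most $D\eta$.

So at each depth the optimal actions form a member $Z$ of the chosen star. Replace $G_d$ by $G_d[Z]$, which preserves the invariant. After the last component each $G_d$ is nonempty, and any of its members serves as $\psi_d$.

*Errors.* Condition on the earlier components and on the planner's random bits. Later components are inaccessible, and everything in the current component other than the bonus is now fixed. Consider the planner's run on this component with the bonus removed. The real run is identical unless this run expands the bonus state, which has probability at most $1/6$.

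Identify any root action outside the root's set $A_1$ with $z_1$. The first action of the path is uniform on $A_1$, so it matches the answer of the bonus-free run with probability $1/k_0\le1/2$. With probability at least $1/3$, the real answer therefore has value at most $D\eta$, while the root has value at least $2D\eta$. For $c=1$, this is a regret of at least $1/4$.

Summing over rounds and fixing the worst MDP in the support completes the proof. ■

For $c\ge2$, the regret in this construction is exponentially small. The bound then concerns exact optimality, and it does not rule out cheaper approximate planning.

### 3.3 Branching Factors and Scaling Laws

Since $\kappa_m(n)$ is a nonincreasing integer function of both arguments, the limits $\kappa_m(\infty)=\lim_n\kappa_m(n)$ and $\kappa^*=\lim_m\kappa_m(\infty)$ are attained. Optimal branching factors are therefore integers.

**Corollary 5** *Fix $\Psi$ and $c$, and assume realizability.*

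*(a) If $\kappa_0(\infty)\ge2$, the worst-case number of expansions needed to find $\pi_0^*(s)$ with probability $3/4$ and no training is $(c\,\kappa_0(\infty))^D$, up to a factor polynomial in $D$.*

*(b) If $\kappa^*\ge2$, a budget of $(c\kappa^*)^D\,\mathrm{poly}(D,\log(M/\delta))$ allows $O(D)$ errors with probability $1-\delta$. With a budget of $(c\kappa^*)^{D-1}/6$, every planner can be made to err in a third of the rounds in expectation, however many rounds there are.*

**Proof** If $\kappa_m(\infty)\ge2$, then $N_t\ge2^t$, so $\kappa_m(N_t)=\kappa_m(\infty)$ for all but finitely many $t$. Hence $N(m)=\Theta((c\,\kappa_m(\infty))^D)$. For (a), apply Theorems 3 and 4 with $m=0$. For (b), apply Theorem 3 with a fixed $m$ attaining $\kappa^*$. Then apply Theorem 4 with $m=M-1$, using $N(m)\ge(c\kappa^*)^{D-1}$. ■

The two theorems are not asymptotic, so they also describe the curve between these extremes. Three classes of complete policies show how much its shape can vary.

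**Lookup tables.** Let $\Psi$ contain all complete policies on a finite set $X$. For $k\ge2$, a star has all its members consistent exactly when its $n$ descriptions are distinct and not yet labeled. So $\dim_{k,n}(\Psi)=\lfloor|X|/n\rfloor$. For $m<|X|$, up to a factor $K$,

$$N(m)=c^{D-1}\min\left\{K^{D-1},\ \left(\frac{|X|}{m+1}\right)^{\gamma}\right\},\qquad\gamma=\frac{\log K}{\log Kc}.$$

This is a power law, and its exponent falls as chance branching grows.

**Rules with exceptions.** Split $X$ into $G$ infinite groups. Let each policy take a fixed default action everywhere, except at no more than one description per group. Using a fresh group for each star gives $\dim_{K,n}(\Psi)\ge G$. Conversely, every consistent star with $k\ge2$ has a member that reveals a new exception, so its dimension is at most $G$. Thus $N(m)=b^{D-1}$ for all $m<G$, and no search is needed for $m\ge G$.

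**Finite classes.** A complete policy agrees with at most one of the $1+n(k-1)$ labelings of a star. By induction, $(1+n)^{\dim_{2,n}(\Psi)}\le|\Psi|$. In deterministic MDPs, every finite class of complete policies therefore has $N(m)\le K|\Psi|^{1/(m+1)}$.

## 4. Learning from I.I.D. Root States

We now draw the roots independently from a distribution $\mu_0$. The learner receives $M\ge1$ full trees and is then tested on a fresh root. The limiting branching factor is again an integer, now determined by cubes instead of stars.

A **$(k,n)$-cube** for $H$ consists of descriptions $x_1,\dots,x_n$, not necessarily distinct, and action sets $A_i$ of size $k$, such that every labeling in $A_1\times\dots\times A_n$ is consistent with some member of $H$. Let $\beta$ be the largest $k$ for which $\Psi$ has $(k,n)$-cubes for all $n$. Let $h$ be the largest $n$ for which it has a $(\beta+1,n)$-cube, with $h=0$ if there is none. Splitting a cube into stars shows that $\beta\le\kappa^*$.

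**Theorem 6** *Assume realizability.*

*(a) For any $c$, one can learn partial policies with $\beta$ actions per state such that exact search of the pruned tree has expected regret at most*

$$D^2\,\frac{(\beta+1)\,h\,\ln\left(1+(M+1)K^{\beta+1}\right)}{M+1}.$$

*(b) Suppose that $\beta\ge2$. For every $M$ and every learner that uses at most $\beta^{D-1}/6$ expansions at test time, there are a deterministic realizable MDP and a $\mu_0$ on which the expected regret is at least $1/24$.*

**Proof** (a) We may assume $\beta<K$. Fix a depth $d$. First suppose that descriptions $x_1,\dots,x_{M+1}$ are known in advance, and that labels consistent with $\psi_d$ are revealed in order.

At step $i$, let $H$ be the subclass consistent with the earlier labels. Let $\Phi_i$ count the cubes for $H$ that have action sets of size $\beta+1$ and use a subset of the positions $i,\dots,M+1$. We include the empty cube, so $\Phi_i\ge1$. The sequence $\Phi_i$ is nonincreasing, and $\Phi_1\le(1+(M+1)K^{\beta+1})^h$.

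Let $\mathcal C_a$ be the set of such cubes for $H[\{(x_i,a)\}]$ on positions after $i$. Predict the $\beta$ actions with the largest $|\mathcal C_a|$. Consider any set $A'$ of $\beta+1$ actions. A cube in some $\mathcal C_a$ is counted by $\Phi_i$. A cube that is in $\mathcal C_a$ for every $a\in A'$ gives a second cube, by adding position $i$ with action set $A'$. Hence

$$\sum_{a\in A'}|\mathcal C_a|\le\beta\,\Big|\bigcup_{a\in A'}\mathcal C_a\Big|+\Big|\bigcap_{a\in A'}\mathcal C_a\Big|\le\beta\,\Phi_i .$$

If the true label is missed, take $A'$ to be the prediction together with that label. This gives $\Phi_{i+1}\le\beta\Phi_i/(\beta+1)$. There are therefore at most $(\beta+1)\ln\Phi_1$ misses.

To learn, sample one trajectory of $\pi^*$ from each training tree and take its depth $d$ example. Choose $i$ uniformly from $1,\dots,M+1$. Define $\hat\psi_d(x)$ to be the prediction at step $i$ when $x$ is inserted at position $i$ among the $M$ examples. Let $e_d$ be the probability that $\hat\psi_d$ prunes the action of $\pi^*$ on a fresh optimal trajectory. By exchangeability, $E[e_d]\le(\beta+1)h\ln(1+(M+1)K^{\beta+1})/(M+1)$.

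Consider a policy that follows $\pi^*$ whenever this is allowed, and otherwise takes any unpruned action. It departs from $\pi^*$ with probability at most $\sum_de_d$, so it loses at most $D\sum_de_d$. Its value is at most the value of the pruned tree, which is at most the $Q_0^*$-value of the action that pruned search returns. This proves (a).

(b) Let $\mu_0$ be uniform on $2M$ roots. For each depth $d$, split a $(\beta,2M\beta^d)$-cube into $2M$ stars of size $\beta^d$ with arbitrary centers. Build one component per root as in Theorem 4, with $c=1$, $k_d=\beta$ and independent bonuses. The cube property gives realizability.

With probability at least $1/2$, the test root was not seen in training, and its bonus is then independent of the training data. By the argument of Theorem 4, the regret is then at least $1/4$ with probability at least $1/3$. Fixing the worst choice of bonuses proves (b). ■

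## 5. Linear Rankers and Q-Costs

Pinto and Fern rank actions by linear scores $w_d\cdot\phi(s,a)$, and they report that training on Q-costs works much better than training on zero-one costs. For a planner without an expert, informative Q-costs can make an exponential difference.

Realizability alone does not help linear rankers. Take two actions with features $0$ and $(x,1)$, where $x\in\{\pm1\}^D$. The weight vector $(0,-1)$ selects the first action everywhere, and $(x,1-D)$ selects the second action only at $x$. This is a $(2,2^D)$-star. Theorem 4 then requires more than $2^{D-1}/6$ expansions in deterministic MDPs, in line with a lower bound of Du et al. (2020).

We call the features **order-calibrated** if, for each $d$, there are a vector $w_d$ and a strictly increasing function $g_d$ with $g_d(0)=0$ such that

$$V_d^*(s)-Q_d^*(s,a)=g_d\Big(\max_{a'}w_d\cdot\phi(s,a')-w_d\cdot\phi(s,a)\Big)$$

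for all depth $d$ states $s$ and all actions $a$. The argument of $g_d$ is the *score deficit*. Neither $w_d$ nor $g_d$ is known, and $g_d$ need not be continuous.

**Theorem 7** *Suppose that the features are order-calibrated and lie in $\{-U,\dots,U\}^F$, with $U\ge1$. A deterministic planner with no training data finds an optimal root action using $O(c^{D-1}KD^3F^4\log^2(2FU))$ expansions. For $c=1$, its running time is polynomial in $K$, $D$, $F$ and $\log U$, counting arithmetic on rewards at unit cost.*

**Proof** The planner keeps a guess $\hat w_d$ for each depth and makes repeated passes. Each pass either certifies a root action or refutes a guess.

*Building the tree.* Let $B_0$ contain the root. For $v\in B_d$, let $\hat a(v)$ maximize $\hat w_d\cdot\phi(v,a)$, and put $y(v,a)=\phi(v,\hat a(v))-\phi(v,a)$.

Scan the pairs $(v,a)$ in nondecreasing order of $\hat w_d\cdot y(v,a)$. Let $y_1,\dots,y_j$ be the vectors selected so far, and put $y_0=0$ and $f_i=y_i-y_{i-1}$. Select the current pair if its vector is not a nonnegative combination of $f_1,\dots,f_j$. At the end of the scan, every $y(v,a)$ is a nonnegative combination of the $f_i$, and $\hat w_d\cdot f_i\ge0$ for all $i$.

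Keep all actions at nodes that belong to a selected pair, and keep only $\hat a(v)$ at the other nodes. Let $B_{d+1}$ list the resulting successors.

We bound the number $j$ of selected pairs by a pigeonhole argument of Kane et al. (2017). Suppose that two different subsets of the indices give equal sums of the $f_i$. Then some $f_i$ equals $\sum_{i'<i}\gamma_{i'}f_{i'}$ with each $\gamma_{i'}\in\{-1,0,1\}$. It follows that $y_i=\sum_{i'<i}(1+\gamma_{i'})f_{i'}$, which contradicts the selection of $y_i$. All subset sums are thus distinct, so $2^j\le(8Uj+1)^F$. This gives $j\le J$ for some $J=O(F\log(2FU))$.

Consequently $|B_{d+1}|\le c(|B_d|+JK)$, and a pass uses $O(c^{D-1}D^2JK)$ expansions.

*Checking the tree.* Proceed from depth $D-1$ toward the root. Suppose that $\hat a$ has been certified optimal at all deeper nodes of the pass. The exact Q-costs at the selected nodes of $B_d$ are then known. There are three cases.

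1. At some selected node $v$, the action $\hat a(v)$ is not optimal. Let $a^*$ be optimal there, and put $u=\phi(v,a^*)-\phi(v,\hat a(v))$.
2. Otherwise, the $i$th selected pair has Q-cost $g_d(w_d\cdot y_i)$, with $w_d\cdot y_i\ge0$. If these costs decrease from some index $i-1$ to $i$, put $u=-f_i$.
3. Otherwise, $w_d\cdot f_i\ge0$ for all $i$. Then $w_d\cdot y(v,a)\ge0$ for every pair. So $\hat a(v)$ has zero deficit and is optimal at every node of $B_d$.

If the third case holds at every depth, return $\hat a$ at the root. In the first two cases the pass stops with an integer vector $u$ satisfying

$$\|u\|_\infty\le4U,\qquad w_d\cdot u>0\ge\hat w_d\cdot u .$$

*Updating the guess.* Consider the constraints $w\cdot u\ge1$ over all integer $u$ with $\|u\|_\infty\le4U$ and $w_d\cdot u>0$. A multiple of $w_d$ satisfies them. By Cramer's rule, they have a solution with entries at most $(4UF)^F$ in absolute value. Every point $w$ within distance $\rho=1/(8UF)$ of this solution has $w\cdot u>0$ for all such $u$.

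Each vector $u$ found above thus gives a cut through $\hat w_d$ that preserves this ball. We let $\hat w_d$ be the center maintained by the ellipsoid method, started from the ball of radius $\rho'=\sqrt F\,(4UF)^F+1$ about the origin. This method takes polynomial time per cut, and it can receive only $O(F^2\log(\rho'/\rho))$ cuts that all preserve a ball of radius $\rho$ inside the initial ball (Grötschel et al., 1988).

There are therefore $O(DF^3\log(2FU))$ passes in total, which gives the bound on expansions. Each selection test is a linear program, which gives the bound on time. ■

## 6. Related Work

Tadepalli and Natarajan (1996) gave a formal framework for speedup learning from solved problems. The partial policy formulation and the imitation scheme used in Theorem 6(a) are due to Pinto and Fern (2017). Orseau et al. (2018) bound the cost of deterministic search by the probability that a given policy assigns to a solution. Training on one's own search is the basis of expert iteration (Anthony et al., 2017), and Jones (2021) measured the exchange between training and search empirically. Pla et al. (2026) study offline and decision-time simulation in MDPs with exogenous i.i.d. contexts.

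The closest work on planning with a realizable policy class is that of Mou et al. (2020). For complete policies with a unique optimum, they prove upper bounds in terms of an eluder dimension and a lower bound in terms of the Littlestone dimension. These quantities can be far apart (see Li et al., 2022). Their stochastic result assumes a gap but needs only a sampling simulator, so it is not subsumed by ours. Du et al. (2020) prove exponential lower bounds for linear policies, using a tree with one hidden reward. Theorem 4 adapts that device to an arbitrary class and repeats it over rounds. Jia et al. (2023) treat the agnostic problem, where a different quantity governs the cost. We know of no earlier result that determines the search cost of every class to within such factors, or that determines its dependence on the amount of training.

Our dimension joins two known ones. For complete binary policies, the largest $n$ with $\dim_{2,n}\ge1$ is the star number of Hanneke and Yang (2015). At the other extreme, $\dim_{k,1}$ is the list form of the Littlestone dimension (Moran et al., 2023). Lemma 1 follows the standard optimal algorithm of Littlestone (1988). Lemma 2 is a list form of a leave-one-out bound (Hanneke, 2016). The pattern of solving a sample and then the cases it leaves unresolved comes from Clarkson (1995).

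Charikar and Pabbaraju (2023) characterized list learnability from i.i.d. data. The supervised step of Theorem 6(a) is not new in substance, and our proof of it adapts a counting argument of Alon et al. (2021). What Theorem 6 adds is that no search procedure improves on the resulting width.

Wen and Van Roy (2013) showed that deterministic systems with a linear $Q^*$ are tractable. Theorem 7 places no condition on $V^*$ and allows an unknown link function, at the price of a dependence on feature precision. It combines inference from comparisons (Kane et al., 2017) with learning by cutting planes (Maass and Turán, 1994). The idea of testing a guess on a small specifying set is taken from Hegedüs (1995).

## 7. Summary and Future Work

For realizable classes of partial policies and arbitrary root sequences, the recursion (1) determines the worst-case tradeoff between expert trees and node expansions, up to the factors in Theorem 3. Pruning attains this tradeoff, and no other kind of learned knowledge improves on it by more than those factors. With no expert trees, the near-optimal planner trains on samples of its own frontier.

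Several questions remain open. For i.i.d. roots we have identified the limiting branching factor in deterministic MDPs, but not the whole curve. The degree of the polynomial overhead in Theorem 3 grows with $\log b$, and we do not know whether it must. FSP is efficient in expansions, but it may be expensive to compute for a given class. Finally, our results require exact realizability, and FSP requires exact backups. Extending the tradeoff to classes with small pruning error, and to approximate planning with sampled transitions, would bring it closer to Monte-Carlo tree search as it is used in practice.

## References

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

T. Anthony, Z. Tian, and D. Barber. Thinking fast and slow with deep learning and tree search. In *NeurIPS*, 2017.

M. Charikar and C. Pabbaraju. A characterization of list learnability. In *STOC*, 2023.

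K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 17, 2016.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

A. L. Jones. Scaling scaling laws with board games. arXiv:2104.03113, 2021.

D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

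G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. In *NeurIPS*, 2022.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, MIT Press, 1994.

S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. In *COLT*, 2023.

W. Mou, Z. Wen, and X. Chen. On the sample complexity of reinforcement learning with policy space generalization. arXiv:2008.07353, 2020.

L. Orseau, L. Lelis, T. Lattimore, and T. Weber. Single-agent policy tree search with guarantees. In *NeurIPS*, 2018.

J. Pinto and A. Fern. Learning partial policies to speedup MDP tree search via reduction to I.I.D. learning. *JMLR*, 18:1–35, 2017.

C. Pla, H. Richard, M. Abeille, and V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.

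P. Tadepalli and B. K. Natarajan. A formal framework for speedup learning from problems and solutions. *JAIR*, 4, 1996.

Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. In *NeurIPS*, 2013.
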